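# Multiagent Reinforcement Learning: A Short Proof of the ε-Equilibrium Theorem for General-Sum Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of Akchurina's theorem that, under explicit conditions on the trajectory, the time average of replicator dynamics is an ε-equilibrium of a general-sum discounted stochastic game. The proof compares the value of every policy with one vector, the time average of the values along the trajectory. It needs no auxiliary matrix games and no perturbation theorem for them. Under the same conditions it yields a smaller ε.

**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning; I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent systems*

**General Terms**

Theory

**Keywords**

stochastic games, replicator dynamics, approximate equilibria, multiagent reinforcement learning

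## 1. INTRODUCTION

Agents that learn in a common environment keep changing each other's task, so their policies may cycle instead of settling. They also have only an estimate of the environment to work with. When can the average of such policies be trusted as an equilibrium of the real game?

Early convergence guarantees covered special cases, such as zero-sum games [9] or repeated games with two agents and two actions [3]. Akchurina [1] proposed the Nash-DE algorithm for general-sum discounted stochastic games, and developed the approach in her dissertation [2]. The algorithm runs replicator dynamics in an estimated game and averages the trajectory. The main result of [1], its Theorem 2, bounds the gain from deviating from this average in the real game. Its proof builds a matrix game in each state and shows that the average is an approximate equilibrium there. It then estimates the payoffs of these games and applies a separately proved perturbation theorem. We know of no simpler proof in the literature, although of [2] we could consult only the abstract.

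In this paper we prove that theorem directly. We show that no deviation earns much more than the time-averaged value, and that the averaged policy does not earn much less. Subtracting the two bounds gives the theorem with two of its error terms removed.

The tools are classical, and we prove them where we need them. Integrating the logarithmic derivative is the standard way to study time averages of replicator dynamics [6, 7]. It is also how [1] begins, and the elementary estimates that we draw from the conditions have counterparts there. Bounding a value by the one-step residuals of an arbitrary vector goes back at least to MacQueen [10]. The use of such a vector to certify an ε-equilibrium comes from the nonlinear programming approach to stochastic games [4], [5, Section 3.8]. Errors in transition probabilities are treated in a similar spirit in [8, 11, 12]. Our contribution is the observation that the time-averaged value is already such a certificate, which makes the intermediate constructions of [1] unnecessary.

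Section 2 contains the definitions and one lemma. Section 3 states and proves the theorem. Section 4 compares the statement and the proof with those of [1].

## 2. PRELIMINARIES

We mostly keep the notation of [1].

*Definition 1.* A discounted stochastic game $\Gamma$ has players $K=\{1,\dots,n\}$, a set $S$ of $N$ states and a discount factor $\gamma\in[0,1)$. Player $k$ has a set $A^k$ of $m^k$ actions and rewards $r^k(s,a^1,\dots,a^n)$ of absolute value at most $R_{\max}$. The next state is drawn from the probability distribution $p(\cdot\,|s,a^1,\dots,a^n)$.

*Definition 2.* A policy $x^k$ of player $k$ assigns to each state $s$ a probability distribution $(x^k_{sh})_{h\in A^k}$. A profile is a tuple $x=(x^1,\dots,x^n)$ of policies. Replacing $x^k$ by a policy $f$ gives the profile $(f,x^{-k})$.

When the players randomize independently according to $x$, we obtain a vector $r^k(x)\in\mathbb R^N$ of expected rewards and a stochastic transition matrix $P(x)$. The discounted value $v^k(x)=[I-\gamma P(x)]^{-1}r^k(x)$ satisfies

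$$v^k(x)=r^k(x)+\gamma P(x)v^k(x). \tag{1}$$

*Definition 3.* A profile $x$ is an $\varepsilon$-equilibrium of $\Gamma$ if $v^k_s(f,x^{-k})\le v^k_s(x)+\varepsilon$ for every player $k$, state $s$ and policy $f$ of player $k$.

*Definition 4.* A $\varsigma$-approximation of $\Gamma$ is a discounted stochastic game $\widetilde\Gamma$ that differs from $\Gamma$ only in its transition probabilities $\widetilde p$, each of which is within $\varsigma$ of the corresponding probability $p$. Quantities computed in $\widetilde\Gamma$ carry a tilde.

From now on $\Gamma$ and a $\varsigma$-approximation $\widetilde\Gamma$ are fixed.

### 2.1 A Useful Lemma

One step in the approximate game is enough to locate the value in the real game.

LEMMA 1. *For a player $k$, a profile $z$ and any vector $u\in\mathbb R^N$, put*

$$d=r^k(z)+\gamma\widetilde P(z)u-u .$$

*If $|u_s|\le U$ for all $s$, then for all $s$*

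$$\min d-\gamma\varsigma NU\;\le\;(1-\gamma)\,(v^k_s(z)-u_s)\;\le\;\max d+\gamma\varsigma NU .$$

PROOF. By (1), the vector $w=v^k(z)-u$ satisfies

$$w=d+\gamma\,[P(z)-\widetilde P(z)]\,u+\gamma P(z)w .$$

The entries of the middle term are at most $\gamma\varsigma NU$ in absolute value, and each entry of $P(z)w$ is an average of entries of $w$. At a state where $w$ is largest we therefore get $\max w\le\max d+\gamma\varsigma NU+\gamma\max w$, which gives the upper bound. A state where $w$ is smallest gives the lower bound in the same way. □

## 3. ε-EQUILIBRIUM THEOREM

For a joint action $a\in A^{-k}=\prod_{i\ne k}A^i$ of the opponents of player $k$, write $x^{-k}_{sa}=\prod_{i\ne k}x^i_{sa^i}$. The replicator dynamics of [1] is

$$\frac{dx^k_{sh}}{dt}=\big[\vartheta^k_{sh}(x)-\widetilde v^k_s(x)\big]\,x^k_{sh},\qquad k\in K,\ s\in S,\ h\in A^k, \tag{2}$$

where

$$\vartheta^k_{sh}(x)=\sum_{a\in A^{-k}}\Big[r^k(s,h,a)+\gamma\sum_{s'\in S}\widetilde p(s'|s,h,a)\,\widetilde v^k_{s'}(x)\Big]x^{-k}_{sa}.$$

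Let $x(t)$ be the solution starting at a profile with positive entries. It remains such a profile for all $t\ge0$.¹

Fix $T>0$ and write $\langle g\rangle=\frac1T\int_0^T g(x(t))\,dt$. Define the averaged profile, the averaged values and the growth rates by

$$y^k_{sh}=\langle x^k_{sh}\rangle,\qquad u^k_s=\langle\widetilde v^k_s\rangle,\qquad \lambda^k_{sh}=\frac1T\ln\frac{x^k_{sh}(T)}{x^k_{sh}(0)} .$$

Substituting the averages into the formula for $\vartheta^k_{sh}$ gives

$$\nu^k_{sh}=\sum_{a\in A^{-k}}\Big[r^k(s,h,a)+\gamma\sum_{s'\in S}\widetilde p(s'|s,h,a)\,u^k_{s'}\Big]y^{-k}_{sa}.$$

THEOREM 1. *Let $\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4\ge0$ be such that the following hold for every $k\in K$ and $s\in S$.*

1. *$A^k$ is the disjoint union of sets $C1^k_s$ and $C2^k_s$ with*
   - *(a) $|\lambda^k_{sh}|\le\epsilon_1$ for all $h\in C1^k_s$;*
   - *(b) $\lambda^k_{sh}\le-\epsilon_1$ for all $h\in C2^k_s$;*
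   - *(c) $\sum_{h\in C2^k_s}y^k_{sh}\,(\max_{i\in A^k}\nu^k_{si}-\nu^k_{sh})\le\epsilon_2$.*

2. *For all $a\in A^{-k}$ and $s'\in S$,*
   - *(a) $|\langle x^{-k}_{sa}\rangle-y^{-k}_{sa}|\le\epsilon_3$;*
   - *(b) $|\langle\widetilde v^k_{s'}\,x^{-k}_{sa}\rangle-u^k_{s'}\,y^{-k}_{sa}|\le\epsilon_4$.*

*Put*

$$\eta=(R_{\max}\epsilon_3+\gamma\epsilon_4)\prod_{k=1}^n m^k,\qquad \delta=\epsilon_1+\eta,\qquad \epsilon=2\delta+\epsilon_2,\qquad U=\max_{k,s}|u^k_s| .$$

*Then $y$ is an $\varepsilon_0$-equilibrium of $\Gamma$, where*

$$\varepsilon_0=\frac{2\gamma\varsigma NU+\epsilon}{1-\gamma}.$$

*In particular, $y$ is an $\varepsilon$-equilibrium for the constant of [1, Theorem 2],*

$$\varepsilon=\frac{2\gamma(\sigma+\varsigma NU+N\varsigma\sigma)+\epsilon}{1-\gamma}\ \ge\ \varepsilon_0,\qquad\text{where }\sigma=3\delta+\epsilon_2 .$$

PROOF. Fix a player $k$. Dividing (2) by $x^k_{sh}$ and averaging over $[0,T]$ gives $\lambda^k_{sh}=\langle\vartheta^k_{sh}\rangle-u^k_s$. Compare $\langle\vartheta^k_{sh}\rangle$ with $\nu^k_{sh}$ term by term. By condition 2, and because $\widetilde p(\cdot\,|s,h,a)$ is a probability distribution, the terms belonging to one $a\in A^{-k}$ differ by at most $R_{\max}\epsilon_3+\gamma\epsilon_4$. Hence, for all $s$ and $h$,

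$$|\nu^k_{sh}-u^k_s-\lambda^k_{sh}|\le\eta. \tag{3}$$

*Upper bound.* By 1(a) and 1(b), every $\lambda^k_{sh}$ is at most $\epsilon_1$. So (3) gives, for every policy $f$ and state $s$,

$$\sum_h f_{sh}\nu^k_{sh}-u^k_s\le\delta. \tag{4}$$

*Lower bound.* By 1(a) and (3), $\nu^k_{sh}\ge u^k_s-\delta$ for $h\in C1^k_s$. The probabilities of the actions in state $s$ cannot all decrease, so some $\lambda^k_{si}\ge0$, and (3) gives $\max_i\nu^k_{si}\ge u^k_s-\delta$ as well. By 1(c), for every state $s$,

$$\sum_h y^k_{sh}\nu^k_{sh}\;\ge\sum_{h\in C1^k_s}y^k_{sh}\nu^k_{sh}+\sum_{h\in C2^k_s}y^k_{sh}\max_i\nu^k_{si}-\epsilon_2\;\ge\;u^k_s-\delta-\epsilon_2. \tag{5}$$

Now apply Lemma 1 to the vector $u^k$. For $z=(f,y^{-k})$ we have $d_s=\sum_h f_{sh}\nu^k_{sh}-u^k_s$ by the definition of $\nu$. Using (4) for an arbitrary $f$ and (5) for $f=y^k$, we obtain

$$\begin{aligned}(1-\gamma)\,\big(v^k_s(f,y^{-k})-u^k_s\big)&\le\delta+\gamma\varsigma NU,\\ (1-\gamma)\,\big(v^k_s(y)-u^k_s\big)&\ge-\delta-\epsilon_2-\gamma\varsigma NU.\end{aligned}$$

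Subtracting gives $v^k_s(f,y^{-k})-v^k_s(y)\le\varepsilon_0$. □

¹ This standard fact is taken for granted in [1]. The right-hand side of (2) is smooth near the compact set of profiles. Each coordinate solves an equation of the form $\dot\xi=g(t)\xi$, so it stays positive. By (1) for $\widetilde\Gamma$ we have $\sum_h x^k_{sh}\vartheta^k_{sh}=\widetilde v^k_s$. Thus $c=\sum_h x^k_{sh}$ solves $\dot c=(1-c)\widetilde v^k_s$ and stays equal to 1. The solution therefore stays in the set of profiles and exists for all $t\ge0$.

## 4. DISCUSSION

**The statement.** Conditions 1 and 2 are those of [1, Theorem 2], with strict inequalities relaxed to weak ones. There is no restriction on the number of players, states or actions. Two points of reading deserve a comment.

First, [1] introduces the tolerances as real numbers. Its strict inequalities force $\epsilon_2,\epsilon_3,\epsilon_4>0$, while $\epsilon_1\ge0$ is tacit. Without it, one could take $C2^k_s=A^k$ and $\epsilon_1$ so negative that $\varepsilon<0$, and no profile would satisfy the conclusion.

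Second, our $u^k_s$ is called $\upsilon^k_s$ in [1], and we have read the factor $\max_{k,s}|v^k_s|$ in its bound as $U$. The proof in [1] also allows one to read this factor as $\max_{k,s}|b^k_s|$, where $b^k_s=\sum_h y^k_{sh}\nu^k_{sh}$. That version follows too. Inequalities (4) and (5) give $|b^k_s-u^k_s|\le\delta+\epsilon_2\le\sigma$. Hence $\varsigma NU\le\varsigma N\max_{k,s}|b^k_s|+N\varsigma\sigma$, and again $\varepsilon_0\le\varepsilon$.

**The proof.** The perturbation theorem of [1], its Theorem 1, measures values against the equilibrium payoffs $b^k_s$ of the auxiliary matrix games. Those games, however, are built from the continuation values $u^k_s$. After the estimate (3), that proof therefore has three further tasks:

1. showing that $y$ is an approximate equilibrium of each matrix game, by comparing actions in pairs and distinguishing whether the best action lies in $C1^k_s$ or in $C2^k_s$;
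2. deducing from this that $b^k_s$ is within $\sigma$ of $u^k_s$;
3. carrying this discrepancy, the model error and their product through two infinite iterations of the value recursion.

Lemma 1 accepts any reference vector, so we can use $u^k$ itself. The first two tasks disappear. The third reduces to looking at the largest and the smallest entry of one vector.

**The constant.** Changing the reference vector is also what produces the terms of $\varepsilon$ that contain $\sigma$:

$$\varepsilon-\varepsilon_0=\frac{2\gamma\sigma(1+N\varsigma)}{1-\gamma}.$$

Under the strict conditions of [1] this difference is positive whenever $\gamma>0$. When the model is exact ($\varsigma=0$), the inequality $\sigma\ge\epsilon$ gives $\varepsilon\ge(1+2\gamma)\,\varepsilon_0$.

## 5. CONCLUSION

The ε-equilibrium theorem of [1] follows, with a better constant, from one integration of the replicator equation and one comparison with the time-averaged value. As in [1], the theorem is conditional. Whether the tolerances are small along the trajectories of Nash-DE is a separate question, which [1] examines experimentally and which we do not address.

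## 6. REFERENCES

[1] N. Akchurina. Multiagent reinforcement learning: Algorithm converging to Nash equilibrium in general-sum discounted stochastic games. In *AAMAS*, pages 725–732, 2009.

[2] N. Akchurina. *Multi-Agent Reinforcement Learning Algorithms*. Dissertation, University of Paderborn, 2010.

[3] M. H. Bowling and M. M. Veloso. Multiagent learning using a variable learning rate. *Artificial Intelligence*, 136(2):215–250, 2002.

[4] J. A. Filar, T. A. Schultz, F. Thuijsman, and O. J. Vrieze. Nonlinear programming and stationary equilibria in stochastic games. *Mathematical Programming*, 50:227–237, 1991.

[5] J. Filar and K. Vrieze. *Competitive Markov Decision Processes*. Springer, 1996.

[6] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[7] J. Hofbauer, S. Sorin, and Y. Viossat. Time average replicator and best-reply dynamics. *Mathematics of Operations Research*, 34(2):263–269, 2009.

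[8] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[9] M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. In *ICML*, pages 157–163, 1994.

[10] J. MacQueen. A modified dynamic programming method for Markovian decision problems. *Journal of Mathematical Analysis and Applications*, 14:38–43, 1966.

[11] J. Subramanian, A. Sinha, and A. Mahajan. Robustness and sample complexity of model-based MARL for general-sum Markov games. arXiv:2110.02355, 2021.

[12] W. Whitt. Representation and approximation of noncooperative sequential games. *SIAM Journal on Control and Optimization*, 18(1):33–48, 1980.
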